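\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newenvironment{proof}[1][]{\noindent{\bf Proof#1\ }}{\hfill$\Box$\par\medskip}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\vin}{{\sf in}}
\newcommand{\vout}{{\sf out}}
\newcommand{\liq}{{\sf liq}}
\newcommand{\sstart}{{\sf start}}
\newcommand{\sstop}{{\sf stop}}
\newcommand{\smelt}{{\sf melt}}

\begin{document}

\title{Zero-temperature limits and information rates for Gibbs ensembles of quantum spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
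\maketitle

\begin{abstract}
We study the cooling of translation-invariant quantum spin chains with nearest-neighbour interaction and arbitrary finite site dimension. In contrast with classical chains, the Gibbs state need not converge as the temperature tends to zero, even if the interaction is a matrix of integers. We determine the possible sets of limit points. Up to affine homeomorphism they are exactly the non-empty compact connected subsets of the Hilbert cube, and a single one-parameter family of interactions produces all of them. For rational interactions we obtain exactly the limit sets of computable sequences whose steps tend to zero. In our examples the von Neumann entropy rate tends to zero, while the Lempel--Ziv rate of the string obtained by measuring each site can oscillate for ever.
\end{abstract}

\section{Introduction}\label{sec:intro}

Johnson and Suhov \cite{js1,js2} regard a quantum Gibbs ensemble as an information source. An eigenvector of the density matrix is drawn at random, and Lempel--Ziv parsing of the string which labels it recovers the von Neumann entropy rate. They treat ideal gases at a fixed temperature, and propose going on to other solvable models. Here we ask what happens to such a source when it is cooled. The entropy rate of a spin chain is monotone in the temperature, so it has a limit. We show that the source itself need not have one, and we classify what can happen instead.

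Place a copy of $\C^d$ at each site of $\Z$. An {\em interaction} is a self-adjoint operator $\Phi$ on $\C^d\otimes\C^d$, and the Hamiltonian of an interval is the sum of the translates $\Phi_{x,x+1}$ over its bonds. By a theorem of Araki \cite{araki1,araki2} (see also Section 6.2 of \cite{br}), for each inverse temperature $\beta>0$ there is exactly one infinite-volume Gibbs (KMS) state $\omega_\beta$. It is the limit of the finite-volume Gibbs states, with any bounded terms added at the two end sites, and it is weak$^*$ continuous in $\beta$. It is also the only translation-invariant state which maximises the entropy rate minus $\beta$ times the energy density. Our object is the {\em limit set}
$$\cG(\Phi)=\bigcap_{b>0}\overline{\{\omega_\beta:\beta\ge b\}}.$$

For a classical chain with finitely many spin values and finite range, the limit set is always a single point \cite{bremont,leplaideur,cgu}. Van Enter and Ruszel \cite{ver} found non-convergence for continuous spins. Chazottes and Hochman \cite{ch} found it for finite spins, in chains of infinite range and in finite-range models on $\Z^3$. Finite-range examples on $\Z^2$ followed \cite{cs,bbdt}. The closest result to ours is that of Gayral, Sablik and Taati \cite{gst}. They characterised, in terms of computability, the limit sets of uniformly chaotic classical models on $\Z^2$ with rational finite-range interactions. We know of no earlier example of non-convergence for a quantum chain of finite range and finite site dimension.

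Let $Q=[0,1]^{\mathbb N}$ be the Hilbert cube, with metric $\sum_i2^{-i}|x_i-y_i|$. Call $C\subseteq Q$ {\em effective} if it is the set of limit points of a computable sequence of finitely supported rational points, in which the distance between consecutive terms tends to zero. Call two sets {\em affinely equivalent} if an affine homeomorphism between their closed convex hulls maps one onto the other. Our main theorem is as follows.

\begin{theorem}\label{thm:main}
{\rm (a)} Every limit set $\cG(\Phi)$ is affinely equivalent to a non-empty compact connected subset of $Q$. Conversely, there are a fixed $d$ and a continuous family of interactions $\Phi_\theta$, $1/3\le\theta\le2/3$, such that every such subset is affinely equivalent to $\cG(\Phi_\theta)$ for some $\theta$.

{\rm (b)} If the entries of $\Phi$ have rational real and imaginary parts, then $\cG(\Phi)$ is affinely equivalent to an effective set. Conversely, every effective set is affinely equivalent to $\cG(\Phi)$ for some $d$ and some $\Phi$ with integer entries.
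\end{theorem}

The converse statements come from a more precise result, which says that $\omega_\beta$ can be made to follow a prescribed path.

A {\em list} is a non-empty finite non-decreasing sequence of rationals in $[1/4,3/4]$. We identify it with the probability measure giving equal weight to each entry. A {\em program} is a Turing machine which reads a sequence $\xi\in\{0,1\}^{\mathbb N}$ and prints lists. In one step it reads at most one digit and prints at most one symbol.

\begin{assumption}\label{ass:prog}
On the input $\xi$ the program prints infinitely many lists $\lambda_1,\lambda_2,\ldots$, and the Wasserstein distance between $\lambda_k$ and $\lambda_{k+1}$ tends to zero. The parameter of the interaction is
$$\theta=\sum_{i\ge1}(1+\xi_i)4^{-i}\in[1/3,2/3].$$
\end{assumption}

Our site space will have four distinguished basis vectors $|{\uparrow},s\rangle$ and $|{\downarrow},s\rangle$, $s=0,1$. Let $\varphi_{m,s}$ be the product state with the vector $\sqrt m\,|{\uparrow},s\rangle+e^{i\alpha}\sqrt{1-m}\,|{\downarrow},s\rangle$ at every site, averaged over the common phase $\alpha$. Put
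$$\varphi_m=\theta\varphi_{m,0}+(1-\theta)\varphi_{m,1},\qquad \varphi_\lambda=\int\varphi_m\,\lambda(dm).$$

\begin{theorem}\label{thm:track}
From any program one can construct, by an algorithm, a dimension $d$ and a continuous family of interactions $\Phi_\theta$ with the following properties. Each $\Phi_\theta$ is positive semi-definite with non-positive off-diagonal entries, and $\Phi_{1/3}$ has integer entries. Under Assumption \ref{ass:prog} there is a non-decreasing integer-valued function $k(\beta)$, taking every sufficiently large value, such that for every local observable $O$
\begin{equation}\label{eq:track}
\lim_{\beta\to\infty}\left(\omega_\beta(O)-\varphi_{\lambda_{k(\beta)}}(O)\right)=0.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:examples}
Among interactions with integer entries:
\begin{enumerate}
\item there is one for which the expectation of a one-site projection has the whole interval $[1/4,1/2]$ as its set of limit points;
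\item there is one for which $\omega_\beta$ converges, but the limiting expectation of a basis projection sum at one site is a non-computable number;
\item no algorithm decides whether $\omega_\beta$ converges as $\beta\to\infty$.
\end{enumerate}
\end{corollary}

We also find the information rates of these ensembles. Write $h(\beta)$ for the von Neumann entropy rate of $\omega_\beta$, and $e_m=-m\log m-(1-m)\log(1-m)$. Measure every site in the standard basis, and let $c_n$ be the number of words in the Lempel--Ziv parsing of the first $n$ outcomes.

\begin{theorem}\label{thm:rates}
For the interaction of Theorem \ref{thm:track}, under Assumption \ref{ass:prog}, the rate $h(\beta)$ lies between two positive multiples of $\log\log\beta/\log\beta$ for large $\beta$. For each large $\beta$, $c_n(\log n)/n$ converges almost surely to a constant $z(\beta)$, and
$$\lim_{\beta\to\infty}\left(z(\beta)-\int e_m\,\lambda_{k(\beta)}(dm)\right)=0.$$
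\end{theorem}

These chains are built for the purpose. Their site dimension is very large, and we make no claim about generic interactions or about the standard models of magnetism.

The idea of the proof is to let the temperature choose a length. Conserved markers cut the chain into independent clusters, so the ensemble is an ideal gas of clusters. A cluster of length $\ell$ has a few eigenvectors whose energy is positive but exponentially small in $\ell$, and a computation on $\ell$ determines their magnetisation. Energy rules out short clusters and entropy rules out long ones, which leaves lengths of order $\log\beta$. A real coupling constant can be read in the same way, because clusters which guess its digits correctly have lower energy.

Several ingredients are borrowed. Eigenvectors which superpose the steps of a computation go back to Feynman and Kitaev (see \cite{ksv}, and \cite{gi} for translation-invariant chains). Markers with an exponentially small length-dependent energy were used by Bausch, Cubitt, Lucia and P\'erez-Garc\'{\i}a \cite{bclp} in a ground state problem. Storing digits in a coupling constant is an idea of \cite{cpw}. Competition between scales through their entropy is the mechanism of \cite{ch}.

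To state the two main steps, put $t(\ell)=\lfloor\log_2\log_2\log_2\ell\rfloor$. For large $\ell$, let $k_\ell$ be the index of the last list $(m_1,m_2,\ldots)$ completed within $t(\ell)$ steps on the input $\xi$. Let $\cN_\ell$ be the set of integers $\lfloor m_i\ell\rfloor+i$. We shall construct unit vectors $\Psi_{\ell,N}\in(\C^d)^{\otimes\ell}$ for $N\in\cN_\ell$. Write $\langle O\rangle_{\ell,N}$ for the expectation of $O$ in $\Psi_{\ell,N}$, averaged over the translates of $O$ which fit into the $\ell$ sites.

\begin{lemma}\label{lem:local}
For every local $O$, $\max_{N\in\cN_\ell}|\langle O\rangle_{\ell,N}-\varphi_{N/\ell}(O)|\to0$ as $\ell\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:gas}
There are integers $L(\beta)$ and $M(\beta)$, both of order $\log\beta$, and probability weights $\pi_\beta(\ell)$ on $L/2<\ell\le M$, such that for every local $O$
$$\omega_\beta(O)-\sum_\ell\frac{\pi_\beta(\ell)}{|\cN_\ell|}\sum_{N\in\cN_\ell}\langle O\rangle_{\ell,N}\to0\qquad(\beta\to\infty).$$
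The function $M(\beta)$ is non-decreasing and takes every large integer value.
\end{lemma}

These lemmas imply (\ref{eq:track}), with $k(\beta)=k_{M(\beta)}$. Indeed, for large $\beta$ the function $t$ takes at most two consecutive values on $(L/2,M]$, so there $k_\ell$ equals $k(\beta)$ or $k(\beta)-1$. The uniform distribution on $\cN_\ell/\ell$ is within Wasserstein distance $t(\ell)/\ell$ of $\lambda_{k_\ell}$. Finally, $\varphi_m(O)$ is a polynomial in $m$, so Assumption \ref{ass:prog} lets us replace $\lambda_{k_\ell}$ by $\lambda_{k(\beta)}$.

Section \ref{sec:int} defines the interaction. Lemma \ref{lem:local} is proved in Section \ref{sec:cluster} and Lemma \ref{lem:gas} in Section \ref{sec:gas}. We deduce Theorem \ref{thm:main} and Corollary \ref{cor:examples} in Section \ref{sec:sets}, and Theorem \ref{thm:rates} in Section \ref{sec:rates}.

\section{The automaton and the interaction}\label{sec:int}

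A cluster does not know $\xi$, so we let it guess the first $t=t(\ell)$ digits. For $\ell\ge100$ and $\zeta\in\{0,1\}^{t}$ put
$$\theta_\zeta=\sum_{i\le t}(1+\zeta_i)4^{-i}+\tfrac12\,4^{-t},\qquad n_\ell(\zeta)=1+\lfloor\theta_\zeta(\ell-1)\rfloor.$$
Let $\cS$ be the set of all triples
$$(\ell,N,n)=(\ell,\ \lfloor m_i\ell\rfloor+i,\ n_\ell(\zeta)),$$
where $m_i$ is the $i$th entry of the last list completed within $t$ steps on an input beginning with $\zeta$. If no list has been completed, $\zeta$ contributes nothing.

A list printed in $t$ steps has at most $t$ entries. So each $\ell$ has at most $t2^t$ triples, and all of them satisfy $1/5\le N/\ell\le4/5$. Different pairs $(\zeta,i)$ give different triples. The set $\cS$ depends only on the program, and membership can be decided in space $O(\log\ell)$.

We decide it with an automaton on the cells $1,\ldots,\ell$. This has a head with finitely many states, two fixed pointers at the cells $N$ and $n$, and $r$ movable pointers. The head sees which pointers are on its cell, and whether that cell is the first or the last. In one step it changes state and either stays or moves to a neighbouring cell, taking with it any of the movable pointers on its cell. A {\em configuration} is an arbitrary choice of the state and of the positions of the head and the movable pointers. A Gibbs ensemble contains all configurations, including those which no proper computation reaches, so we need the following form of a standard fact.

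\begin{lemma}\label{lem:aut}
There is a deterministic automaton of this kind, with three distinguished states $\sstart$, $\sstop$ and $\smelt$, such that for all $\ell\ge2$ and $1\le N,n\le\ell$:
\begin{enumerate}
\item It halts from every configuration. The halting configurations are those in state $\sstop$, together with the one in state $\smelt$ which has the head and all movable pointers on cell $1$.
\item From every configuration in state $\sstart$, it halts in $\sstop$ if $(\ell,N,n)\in\cS$, and in $\smelt$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
A computation in space $O(\log\ell)$ can be done with finitely many counters taking values in $\{1,\ldots,\ell\}$, which may be increased, decreased and compared with $1$, $\ell$, $N$ and $n$ (see \cite{hartmanis}). One cuts the work tape into boundedly many blocks of at most $\log_2\ell$ bits, stores each block in a counter, and reaches its bits by halving and doubling. Started with all counters at $1$, this machine never repeats a configuration. So it decides $\cS$ in fewer than $\ell^q-1$ instructions, for a fixed $q$. Add $q$ more counters, read together as a number in base $\ell$, which we call the fuel.

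Represent the counters by movable pointers. One instruction, the resetting of a counter, and the subtraction of one from the fuel can each be done in a bounded number of sweeps of the head. We arrange that a sweep continues to the end of the tape, whatever it meets.

From $\sstart$ the automaton resets the counters and fills the fuel. It then alternately subtracts one from the fuel and performs one instruction. It enters $\sstop$ on acceptance or when the fuel runs out. On rejection it runs a final routine: go to cell $\ell$, sweep to cell $1$ collecting all movable pointers, and enter $\smelt$. In state $\smelt$ it halts if it is on cell $1$ and sees all movable pointers there. Otherwise it repeats the final routine.

Part 2 is immediate. For part 1, begin in any configuration. The operation in progress ends after boundedly many sweeps. Each later round lowers the fuel, so the automaton reaches $\sstop$ or the final routine. One complete pass of that routine ends in the halting configuration.
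\end{proof}

We encode configurations as paths in a directed graph. A site carries an edge, and the two end vertices of the edge are labels for the adjacent bonds. A single pointer is described by a {\em pointer track}, with edges $0\to0$, $0\to1$ and $1\to1$. The edge $0\to1$ marks the pointer, so a bond has label $1$ when the pointer is to its left.

The {\em main track} is a graph $\Gamma$ with vertices $\vin$, $\vout$, $\liq$ and the vectors in $\{0,1\}^{r+2}$. The coordinates are the pointer labels of the head, the pointer $N$ and the movable pointers. In comparing vectors we treat $\vin$ as the zero vector and $\vout$ as the all-ones vector. Let $f_0$ be the all-ones vector, and let $f_1$ differ from it only in the coordinate of $N$. There are two kinds of edge.
\begin{itemize}
\item {\em Solid edges} $u\to v$, where $u$ is $\vin$ or a vector, $v$ is a vector or $\vout$, $u\le v$ coordinatewise, and $(u,v)\ne(\vin,\vout)$. If the head coordinate changes, there is one such edge for each state of the automaton. Otherwise there is just one.
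\item {\em Liquid edges}, each carrying a bit. For $v\in\{\liq,f_0,f_1,\vout\}$ there are two edges $\liq\to v$, with bits $0$ and $1$. For $v\in\{\liq,f_0,f_1\}$ there is one edge $\vin\to v$, with bit $1$.
\end{itemize}
The paths of length $\ell$ from $\vin$ to $\vout$ are therefore of two types. A {\em solid word} uses only solid edges, and records $N$ and a configuration of the automaton. A {\em liquid word} consists of $j\ge1$ liquid edges followed by solid edges with sources $f_1$ or $f_0$. Give the bit $c$ to a solid edge with source $f_c$. Then a liquid word is the same as a number $j\in\{1,\ldots,\ell\}$ together with bits $b_1,\ldots,b_\ell$ such that
\begin{equation}\label{eq:liquid}
b_1=1,\qquad b_{j+1}\ge b_{j+2}\ge\cdots\ge b_\ell.
\end{equation}
For a liquid word we put $N=\sum_xb_x$.

We use three pointer tracks besides the main track. One holds the pointer $n$, and the other two hold pointers called the {\em timers} $+$ and $-$. The basis of $\C^d$ consists of all choices of one edge on each of the four tracks, together with one {\em marker}. The marker has source $(\vout,1,1,1)$ and target $(\vin,0,0,0)$. A bond is {\em broken} if the target of its left site differs from the source of its right site on some track. The vectors $|{\uparrow},s\rangle$ and $|{\downarrow},s\rangle$ carry the loop at $\liq$ with bit $1$ and $0$ respectively, the loop at $s$ on the track of $n$, and the loop at $1$ on both timer tracks.

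A {\em move} is an unordered pair $\{w,w'\}$ of words on one site, or on two sites joined by an unbroken bond. The two words agree on the three pointer tracks, and their main tracks are related in one of the following ways.
\begin{enumerate}
\item[(M1)] They differ by one step of the automaton.
\item[(M2)] The solid edge $\vin\to f_c$ in state $\smelt$ is replaced by the liquid edge $\vin\to f_c$.
\item[(M3)] A liquid edge $u\to f_c$ with bit $b$, followed by a solid edge $f_c\to v$, is replaced by $u\to\liq$ with bit $b$, followed by $\liq\to v$ with bit $c$.
\item[(M4)] The different bits of two consecutive edges with source $\liq$ are exchanged.
\end{enumerate}
Each move leaves the two outer labels of the word unchanged, and preserves $N$.

Let $R$ be the number of vertices of $\Gamma$ plus $4$, and fix the integer
\begin{equation}\label{eq:a}
a=4d^{\,24(R+4)}.
\end{equation}
The interaction $\Phi_\theta$ is the sum of the following terms, one-site terms being attached to the left site of a bond.
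\begin{enumerate}
\item The projection onto broken bonds.
\item The projection onto sites holding the head in state $\sstart$ or $\sstop$.
\item For each move, the operator $(|w\rangle-|w'\rangle)(\langle w|-\langle w'|)$.
\item For each timer, the projection onto sites which hold that timer and whose main edge ends at $\vout$.
\item For the timer $\pm$, the operators $(|w\rangle-\rho|w'\rangle)(\langle w|-\rho\langle w'|)$. Here $w$ is any unbroken two-site word with that timer on its left site, and $w'$ is the same word with the timer moved to the right site. We take $\rho=a\,8^{\pm(1-\theta)}$ if the track of $n$ has label $0$ on the bond, and $\rho=a\,8^{\mp\theta}$ if it has label $1$.
\end{enumerate}
All the terms are positive semi-definite with non-positive off-diagonal entries. We have $a/4\le\rho\le4a$, and for $\theta=1/3$ the values of $\rho$ are the integers $4a$, $2a$, $a/2$ and $a/4$. This gives the algebraic assertions of Theorem \ref{thm:track}. Note that {\em every term conserves the positions of the markers and the set of broken bonds.}

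\section{Eigenvectors of a single cluster}\label{sec:cluster}

A {\em cluster} is the run of $\ell\ge0$ sites between two consecutive markers. Its Hamiltonian $H_\ell$ includes the two bonds to these markers. In this section we work in the subspace where none of the $\ell+1$ bonds is broken, which requires $\ell\ge2$. A basis vector there consists of a solid or liquid word, a position $n$, and the positions of the two timers. The position $n$ is conserved, and for fixed $n$
$$H_\ell=K+T^++T^-.$$
Here $K$, made of the terms 2 and 3, acts on the main track, and $T^\pm$ acts on the timer $\pm$.

\begin{lemma}\label{lem:K}
The kernel of $K$ has an orthogonal basis with one vector for each $N$ such that $(\ell,N,n)\in\cS$. This vector is the sum of all liquid words with that value of $N$ and of some solid words. Every non-zero eigenvalue of $K$ is at least $d^{-2\ell}$.
\end{lemma}

\begin{proof}
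The operator $K$ is the Laplacian of the graph whose vertices are words and whose edges are moves, plus a unit potential on the words in state $\sstart$ or $\sstop$. Its kernel is spanned by the indicators of the connected components on which the potential vanishes.

Fix $N$. By Lemma \ref{lem:aut}, the moves (M1) divide the solid words into trees, each containing exactly one halting configuration. (Trees of this kind were used by Sipser \cite{sipser}.) The trees ending in $\sstop$ meet the potential, and only one tree ends in $\smelt$.

From any liquid word we can increase $j$ to $\ell$ by (M3), sort the bits by (M4), and return to $j=1$ by (M3). Then (M2) leads to the halting configuration in state $\smelt$. So all liquid words and that one tree form a single component. It contains no word in state $\sstop$. It contains a word in state $\sstart$ exactly when $(\ell,N,n)\notin\cS$. This identifies the kernel.

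Let $\psi$ be a real unit eigenvector with eigenvalue $E>0$, supported on a component with $V\le d^\ell$ vertices. At some vertex $v$ we have $|\psi(v)|\ge V^{-1/2}$. If the component meets the potential, join $v$ to a vertex carrying it. If not, $\psi$ is orthogonal to the constants, and we join $v$ to a vertex where $\psi$ has the opposite sign. In both cases Cauchy--Schwarz along a simple path gives $|\psi(v)|^2\le VE$. Hence $E\ge V^{-2}$.
\end{proof}

\begin{lemma}\label{lem:timer}
The lowest eigenvalue $\varepsilon(\ell,n)$ of $T^++T^-$ satisfies
\begin{equation}\label{eq:eps}
\frac12\le\frac{\varepsilon(\ell,n)}{a^{-2(\ell-1)}\,64^{\delta(\ell,n)}}\le2,\qquad\mbox{where }\delta(\ell,n)=|n-1-\theta(\ell-1)|.
\end{equation}
It is simple, and all other eigenvalues are at least $1$. The unit ground vector of each timer satisfies $|\psi(x)|\le2\cdot4^{1-x}$.
\end{lemma}

\begin{proof}
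The quadratic form of one timer is
$$\sum_{x=1}^{\ell-1}|\psi(x)-\rho_x\psi(x+1)|^2+|\psi(\ell)|^2,\qquad\rho_x\ge4.$$
Let $P=\rho_1\cdots\rho_{\ell-1}$, and let $\varepsilon$ be the lowest eigenvalue. The trial vector $\psi(x)=(\rho_1\cdots\rho_{x-1})^{-1}$ shows that $\varepsilon\le P^{-2}$.

For the unit ground vector, every term of the form is at most $\varepsilon$. Working back from $x=\ell$ gives
$$|\psi(x)|\le\sqrt\varepsilon\,(1+\rho_x+\rho_x\rho_{x+1}+\cdots+\rho_x\cdots\rho_{\ell-1})\le\tfrac43\sqrt\varepsilon\,\rho_x\cdots\rho_{\ell-1}.$$
Squaring and summing, $1\le\frac{16}9\cdot\frac{16}{15}\,\varepsilon P^2\le2\varepsilon P^2$. For the timer $\pm$ we have $P=a^{\ell-1}8^{\pm(n-1-\theta(\ell-1))}$, and (\ref{eq:eps}) follows by adding the two eigenvalues.

Working forwards, $|\psi(x+1)|\le(|\psi(x)|+\sqrt\varepsilon)/4$. So $|\psi(x)|\le4^{1-x}+\sqrt\varepsilon\le2\cdot4^{1-x}$. On the subspace $\psi(1)=0$ the triangle inequality shows that the form is at least $9\|\psi\|^2$. The min-max principle then bounds the second eigenvalue.
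\end{proof}

For $(\ell,N,n)\in\cS$, let $\Psi_{\ell,N,n}$ be the normalised product of the vector from Lemma \ref{lem:K}, the position $n$, and the two timer ground vectors. Its energy $\varepsilon(\ell,n)$ does not depend on $N$. Every eigenvector in the unbroken subspace which is orthogonal to all these vectors has energy at least $d^{-2\ell}$.

From now on Assumption \ref{ass:prog} is in force. Call $n$ {\em correct} if $n=n_\ell(\xi_1,\ldots,\xi_{t(\ell)})$. For large $\ell$ and correct $n$, the triples in $\cS$ are those with $N\in\cN_\ell$, and we define $\Psi_{\ell,N}=\Psi_{\ell,N,n}$.

\begin{proof}[ of Lemma \ref{lem:local}]
All estimates are uniform in $N/\ell\in[1/5,4/5]$. Put $\sigma=\lceil\sqrt\ell\,\rceil$ and $B=\binom{\ell-1}{N-1}$, the number of liquid words with $j=\ell$.

Arrange $N-1$ ones at random among $\ell-1$ places, and reveal the last $\sigma$ bits one at a time. For large $\ell$, each has conditional probability at most $5/6$ of taking a prescribed value. There are $\sigma+1$ non-increasing strings of length $\sigma$. So by (\ref{eq:liquid}), the number of liquid words with $j\le\ell-\sigma$ is at most
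$$\ell(\sigma+1)(5/6)^\sigma B=o(B).$$
The same argument gives $B\ge(6/5)^\sigma$, so the $O(\ell^{r+1})$ solid words also number $o(B)$. With an error $o(1)$ in norm, we may therefore keep only the liquid words with $j>\ell-\sigma$.

In these words the cells $2,\ldots,\ell-\sigma$ carry loops at $\liq$. Given the last $\sigma$ cells, they are in the uniform superposition of all arrangements of some number $N+O(\sigma)$ of ones. The restriction of this superposition to $k$ of the cells is a mixture of the symmetric vectors with $0,1,\ldots,k$ ones, with hypergeometric weights. These weights differ by $o(1)$ from the binomial weights with parameter $N/\ell$. The binomial mixture is exactly the phase-averaged product state.

By Lemma \ref{lem:timer}, both timers lie in the first $\sigma$ cells with probability $1-o(1)$. The track of $n$ carries the loop at $0$ on $n-1$ cells and the loop at $1$ on $\ell-n$ cells, and $n/\ell\to\theta$. Averaging over the translates of $O$ proves the lemma.
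\end{proof}

\section{The ideal gas of clusters}\label{sec:gas}

For each $\ell\ge0$ choose an orthonormal eigenbasis of $H_\ell$ which contains the vectors $\Psi_{\ell,N,n}$, and in which each vector has a definite set of broken bonds. Give a basis vector $\psi$, of length $\ell$ and energy $E$, the weight
$$w_q(\psi)=e^{-\beta E-q(\ell+1)}.$$
Throughout this section $\beta$ is large, and constants do not depend on $\beta$. Put
$$L=\left\lceil\frac{\log(2\beta)}{2\log(a/4)}\right\rceil+1,\qquad M=\left\lfloor\frac{\log\beta}{4\log d}\right\rfloor,\qquad p_0=\frac{\log L}{3L}.$$
By (\ref{eq:a}), $M/L\to12(R+4)$. Since $0\le\delta(\ell,n)\le2(\ell-1)/3$ and $a\ge256$, Lemma \ref{lem:timer} gives
\begin{equation}\label{eq:window}
\beta\varepsilon(\ell,n)\le1\quad\mbox{for }\ell\ge L,\qquad\beta\varepsilon(\ell,n)\ge\beta^{1/3}/4\quad\mbox{for }\ell\le L/2.
\end{equation}
Call the vectors $\Psi_{\ell,N,n}$ with $L/2<\ell\le M$ {\em regular}, and all other basis vectors {\em irregular}.

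Long clusters have exponentially many states, and we first check that these contribute very little entropy. Let $W_k$ be the partition function on the span of the marker-free words of length $k$ with no broken internal bond. The labels at the two ends are arbitrary, and $W_0=1$.

\begin{lemma}\label{lem:W}
There is a constant $C$ such that $W_k\le C(k+1)^Re^{\eta k}$ for all $k$, where $\eta=\beta^{-1/4}$.
\end{lemma}

\begin{proof}
Dropping positive terms increases a partition function, so keep only the moves (M4). The graph $\Gamma$ has no cycles other than loops, and each vertex other than $\liq$ has at most one loop. So if we ignore the bits on edges with source $\liq$, there are $O((k+1)^{R-4})$ words on the main track. Each pointer track has at most $k+2$ words.

The edges with source $\liq$ are consecutive. If there are $i$ of them, (M4) acts on their bits as the Heisenberg ferromagnet $\sum_x(1-{\rm swap}_{x,x+1})$ on $i$ sites. This operator has a kernel of dimension $i+1$, and for $i\ge2$ its spectral gap is $2(1-\cos(\pi/i))\ge4/i^2$ \cite{kn}. So for $i\le u=\lfloor\beta^{1/3}\rfloor$ its partition function is at most
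$$i+1+2^ie^{-4\beta/i^2}\le i+2.$$
For general $i$, drop bonds so as to leave blocks of length $u$ and one remainder. This gives the bound $(i+2)(u+2)^{i/u}\le(i+2)e^{\eta i}$.
\end{proof}

\begin{proposition}\label{prop:irr}
As $\beta\to\infty$,
$$\sum_{\psi\ {\rm irregular}}(\ell+1)\,w_{p_0}(\psi)\to0.$$
\end{proposition}

\begin{proof}
We use $\eta\le p_0/2$ and $p_0\ge1/L$, and distinguish three cases.

First take unbroken clusters with $\ell\le M$. They have at most $M\beta^{1/4}$ basis vectors in all. An irregular one either has $\beta E\ge\beta d^{-2M}\ge\beta^{1/2}$, or is covered by the second part of (\ref{eq:window}). Their contribution is at most $(M+1)M\beta^{1/4}\exp(-\beta^{1/3}/4)$, which tends to zero.

Next take unbroken clusters with $\ell>M$. By Lemma \ref{lem:W} they contribute at most
$$C\sum_{\ell>M}(\ell+1)^{R+1}e^{-p_0\ell/2}\le Ce^{-p_0M/4}\sum_{\ell\ge0}(\ell+1)^{R+1}e^{-p_0\ell/4}\le C'e^{-p_0M/4}L^{R+2}.$$
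This tends to zero, because $e^{-p_0M/4}=L^{-M/(12L)}\le L^{-(R+3)}$.

Finally, suppose that $j\ge1$ bonds are broken. They cost energy $j$, and they cut the cluster into $j+1$ unbroken pieces which do not interact. The first and last pieces may be empty. We have $(\ell+1)e^{-p_0(\ell+1)}\le4Le^{-3p_0\ell/4}$, and
$$F=\sum_{k\ge0}W_ke^{-3p_0k/4}\le C''L^{R+1}.$$
So these clusters contribute at most $4L\sum_{j\ge1}e^{-\beta j}F^{j+1}$. This tends to zero since $L=O(\log\beta)$.
\end{proof}

By Proposition \ref{prop:irr}, the function $G(q)=\sum_\psi w_q(\psi)$ is finite, continuous and strictly decreasing for $q\ge p_0$. Each length $L\le\ell<2L$ has a vector $\Psi_{\ell,N}$, so (\ref{eq:window}) gives
$$G(p_0)\ge Le^{-1-2Lp_0}=L^{1/3}/e>1.$$
There are at most $M^3$ regular vectors, so $G(24p_0)\le M^3L^{-4}+o(1)<1$. Hence there is a unique $p=p(\beta)$ with
\begin{equation}\label{eq:p}
G(p)=1,\qquad p_0\le p\le24p_0.
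\end{equation}
The weights $w_p$ form a probability distribution, with finite mean length $\mu=\sum_\psi(\ell+1)w_p(\psi)\ge1$.

Take a finite interval with a marker fixed just outside each end. Its Gibbs state is a mixture of products of markers and cluster eigenvectors. The weight of such a product is proportional to the product of the weights $w_p(\psi)$, since the total length is fixed. Every length has positive weight, so the renewal theorem (Chapter XIII of \cite{feller}) applies as both ends recede. It shows that $p$ is the pressure, and gives the following description.

{\em The state $\omega_\beta$ is the mixture of products obtained from the stationary renewal process whose blocks are independent, each being a vector $\psi$ drawn from $w_p$ followed by a marker.}

In this process a given site lies in a block $\psi$ with probability
$$\pi(\psi)=(\ell+1)\,w_p(\psi)/\mu,$$
and its position in the block is uniform. By Proposition \ref{prop:irr}, the irregular vectors have total $\pi$-probability $o(1)$. It remains to show that the ensemble reads the digits of $\theta$ correctly.

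\begin{proposition}\label{prop:guess}
The regular vectors with incorrect $n$ have total $\pi$-probability $o(1)$.
\end{proposition}

\begin{proof}
The tail $\sum_{i>t}(1+\xi_i)4^{-i}$ lies between $4^{-t}/3$ and $2\cdot4^{-t}/3$. So $|\theta_\zeta-\theta|\le4^{-t}/6$ if $\zeta=(\xi_1,\ldots,\xi_t)$. Different values of $\theta_\zeta$ differ by at least $4^{-t}$, so $|\theta_\zeta-\theta|\ge5\cdot4^{-t}/6$ for every other $\zeta$. Put
$$\tau=t(M),\qquad\Delta=\left\lfloor\frac{4^{-\tau}L}{8\log_2a}\right\rfloor.$$
Let $\Psi_{\ell,N,n}$ be regular with incorrect $n$, and write $t=t(\ell)\le\tau$. We compare it with a vector $\Psi_{\ell',N'}$ of length $\ell'=\ell-\Delta\ge\ell/2$, whose pointer $n'$ is correct. Since $t(\ell')\ge t-1$,
$$\delta(\ell',n')\le\tfrac46\,4^{-t}\ell+1,\qquad\delta(\ell,n)\ge\tfrac56\,4^{-t}\ell-2.$$
Therefore (\ref{eq:eps}) gives, for large $\beta$,
$$\frac{\varepsilon(\ell',n')}{\varepsilon(\ell,n)}\le4\cdot64^3\,a^{2\Delta}\,2^{-4^{-t}\ell}\le4\cdot64^3\cdot2^{-4^{-\tau}L/4}\le1.$$
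The shorter vector thus has the lower energy, and so
$$\pi(\Psi_{\ell,N,n})\le2e^{-p_0\Delta}\,\pi(\Psi_{\ell',N'}).$$
The map $\ell\mapsto\ell'$ is injective, and each $\ell\le M$ has at most $\tau2^\tau$ triples. So the probability in question is at most $2\tau2^\tau e^{-p_0\Delta}$. Now $2^\tau=O(\log\log L)$, while $p_0\Delta$ is at least a positive multiple of $\log L/(\log\log L)^2$. The bound therefore tends to zero.
\end{proof}

\begin{proof}[ of Lemma \ref{lem:gas}]
By Propositions \ref{prop:irr} and \ref{prop:guess}, with probability $1-o(1)$ a given site lies in a block $\Psi_{\ell,N}$ with $L/2<\ell\le M$. Let $\pi_\beta(\ell)$ be the law of $\ell$ conditional on this event. Given $\ell$, the number $N$ is uniform on $\cN_\ell$, because the energy does not depend on $N$. The position of the site in the block is uniform. So a window of fixed size starting at that site lies inside the cluster with probability $1-O(1/L)$. The lemma follows from the renewal description of $\omega_\beta$.
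\end{proof}

The proof of Theorem \ref{thm:track} is now complete.

\section{The possible limit sets}\label{sec:sets}

\begin{proof}[ of Theorem \ref{thm:main}]
We begin with the restrictions on $\cG(\Phi)$. Enumerate, by an algorithm, projections $O_1,O_2,\ldots$ which span the local observables and whose entries have rational real and imaginary parts. The map $J(\omega)=(\omega(O_i))_{i\ge1}$ is an affine homeomorphism from the state space onto a subset of $Q$. Since $\omega_\beta$ is continuous in $\beta$, the set $\cG(\Phi)$ is a decreasing intersection of non-empty compact connected sets. It is therefore non-empty, compact and connected.

Now let $\Phi$ be rational. For $O=O_i$, let $P(\beta,y)$ be the pressure of the weight $\exp(-\beta H+y\sum_xO_x)$, where $O_x$ are the translates of $O$. Cutting the chain into blocks of $n$ sites approximates $P$ with an explicit error $O(1/n)$. So $P$ is computable at rational arguments. It is convex in $y$, and by uniqueness of the equilibrium state it is differentiable at $y=0$, with derivative $\omega_\beta(O)$ (Section 6.2 of \cite{br}). Hence for $y>0$
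\begin{equation}\label{eq:squeeze}
\frac{P(\beta,0)-P(\beta,-y)}y\le\omega_\beta(O)\le\frac{P(\beta,y)-P(\beta,0)}y.
\end{equation}
Both bounds are Lipschitz in $\beta$ with constant $2\|\Phi\|/y$. Their difference decreases to zero as $y\downarrow0$, uniformly on compact intervals by Dini's theorem.

Given $k\ge1$, search for a rational $y$ and a rational grid in $[k,k+1]$ such that (\ref{eq:squeeze}) and the Lipschitz bound confine each of $\omega_\beta(O_1),\ldots,\omega_\beta(O_k)$ to a known interval of length $1/k$ on each cell of the grid. By the uniform convergence, this search terminates. For each cell in turn, print a rational point of $Q$ with its first $k$ coordinates in these intervals and the others zero. Doing this for $k=1,2,\ldots$ gives a computable sequence whose steps tend to zero. Its set of limit points is $J(\cG(\Phi))$, which is therefore effective.

For the converses, map $x\in Q$ to the probability measure
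$$\iota(x)=\sum_{i\ge1}2^{-i}\left(x_i\,\delta_{1/2+2^{-i-1}}+(1-x_i)\,\delta_{1/2-2^{-i-1}}\right)$$
on $[1/4,3/4]$, where $\delta_m$ is the unit mass at $m$. This map is continuous, affine and injective. So is $\lambda\mapsto\varphi_\lambda$, because the $\varphi_\lambda$-probability of $k$ consecutive up spins is $\int m^k\lambda(dm)$. Thus $x\mapsto\varphi_{\iota(x)}$ is an affine homeomorphism of $Q$ onto its image.

Suppose that $C$ is the set of limit points of a sequence $x^{(k)}$ in $Q$ whose steps tend to zero. Let $\lambda_k$ be a list within distance $1/k$ of $\iota(x^{(k)})$. If the program prints these lists, then Theorem \ref{thm:track} gives
$$\cG(\Phi_\theta)=\{\varphi_{\iota(x)}:x\in C\},$$
which is affinely equivalent to $C$.

If $C$ is effective, the lists can be computed. Take a program which prints them and ignores its input, and take $\xi=(0,0,\ldots)$. Then $\theta=1/3$ and the interaction has integer entries. This proves (b).

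Now let $C$ be any non-empty compact connected set, and fix a point of $C$. For each $k$, connectedness gives a finite sequence in $C$ which begins and ends at this point, has steps less than $1/k$, and comes within $1/k$ of every point of $C$. Concatenating these sequences gives a suitable $x^{(k)}$. Write the corresponding lists into $\xi$ using a fixed prefix code, and use the program which decodes and prints its input. This program does not depend on $C$, so neither do $d$ and the family $\Phi_\theta$. This proves (a).
\end{proof}

\begin{proof}[ of Corollary \ref{cor:examples}]
Use programs which ignore their input and print lists with a single entry, and take $\theta=1/3$. The projection $\sum_s|{\uparrow},s\rangle\langle{\uparrow},s|$ has expectation $m$ in $\varphi_m$.

For part 1, let the entry travel back and forth between $1/4$ and $1/2$ for ever, with steps tending to zero. For part 2, let the entry increase to $1/4+\sum_{i\in A}2^{-i-1}$, where $A$ is a recursively enumerable but undecidable set of positive integers. For part 3, take any Turing machine and run it alongside the program of part 1. If the machine halts, repeat the current entry from then on. The resulting $\omega_\beta$ converges exactly when the machine halts.
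\end{proof}

\section{The von Neumann entropy and the Lempel--Ziv rate}\label{sec:rates}

\begin{proof}[ of Theorem \ref{thm:rates}]
The variational principle gives
$$p(\beta)=h(\beta)-\beta\omega_\beta(\Phi_\theta),\qquad p(\beta/2)\ge h(\beta)-\tfrac12\beta\omega_\beta(\Phi_\theta).$$
Since $\Phi_\theta\ge0$ and $p(\beta)>0$, it follows that $p(\beta)\le h(\beta)\le2p(\beta/2)$. By (\ref{eq:p}), both bounds are of order $\log\log\beta/\log\beta$.

By the renewal description, the measured string is a stationary concatenation of independent identically distributed blocks of finite mean length. It is therefore ergodic. By the Lempel--Ziv theorem for ergodic sources (Chapter II of \cite{shields}), $c_n(\log n)/n$ converges almost surely to its Shannon entropy rate, which we call $z(\beta)$.

For the lower bound on $z(\beta)$, condition on the positions of the markers and on the cluster eigenvectors. The outcomes in different clusters are then independent. In $\Psi_{\ell,N}$ the main track is uniformly distributed over at least $\binom{\ell-1}{N-1}$ words, so its entropy is at least $\ell e_{N/\ell}-O(\log\ell)$. Conditioning does not increase entropy. So Propositions \ref{prop:irr} and \ref{prop:guess} give
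$$z(\beta)\ge\sum_\ell\frac{\pi_\beta(\ell)}{|\cN_\ell|}\sum_{N\in\cN_\ell}e_{N/\ell}-o(1)=\int e_m\,\lambda_{k(\beta)}(dm)-o(1).$$

For the upper bound, $nz(\beta)$ is at most the entropy of $n$ consecutive outcomes. In a state $\varphi_\lambda$, these outcomes can be described by giving the label $s$, the number $U$ of up spins, and their arrangement. There are at most $\exp(ne_{U/n})$ arrangements. By concavity of $e_m$, the entropy is at most
$$\log2+\log(n+1)+n\int e_m\,\lambda(dm).$$
For fixed $n$ the entropy is uniformly continuous in the distribution of the outcomes. So (\ref{eq:track}) gives
$$\limsup_{\beta\to\infty}\left(z(\beta)-\int e_m\,\lambda_{k(\beta)}(dm)\right)\le\frac{\log(2n+2)}n.$$
Letting $n\to\infty$ finishes the proof.
\end{proof}

By Fubini's theorem, the rate $z(\beta)$ is obtained by measuring almost any single one of the products of eigenvectors in Section \ref{sec:gas}. For the chain in part 1 of Corollary \ref{cor:examples}, its limit points as $\beta\to\infty$ fill the interval $[e_{1/4},\log2]$.

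\end{document}
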